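# Minimax Recoverability of Radio Maps under Latent Domain Plug-and-Play Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract**—Radio map estimation (RME) seeks the received power over space and frequency when only a few locations carry a sensor. The latent domain plug-and-play (PnP) criterion of Xu et al. factors the map into spatial and spectral components and regularizes the spatial ones through an image denoiser. Its recoverability theorem is limited to linear denoisers, and the error bound exceeds the size of the estimate itself whenever at most half of the locations are sensed. This work shows that the sample complexity of the criterion is governed by the traces of the denoisers instead of the grid size. After clipping to the physical power range, the mean squared error is at most an approximation term plus terms inversely proportional to the number of sensors. No incoherence condition and no logarithmic factor are needed. A lower bound matches every term up to an absolute constant. We also establish the same fast rate for a nonlinear family, the minimum mean squared error denoisers of arbitrary image priors, under a bound on the emitter powers. The radio map need not be drawn from the prior.

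**Index Terms**—Radio map estimation, plug-and-play denoising, tensor completion, recoverability analysis, minimax rate

## I. Introduction

A spatio-spectral radio map records how much power each location receives in each frequency bin. Sensors are expensive, so most of the map has to be inferred from structural information. A widely used model writes the map as a sum over emitters. Each summand is the product of a spatial loss field (SLF) and a power spectral density (PSD) [1]–[4].

Xu, Cheng, Chen, Pu and Fu [1] combined this model with *plug-and-play* (PnP) denoising [5]. They regularize each SLF with a denoiser built for natural images, which removes the need for radio map training data. They also proved a recoverability theorem for the resulting criterion.

That theorem leaves two questions open. First, it counts one unknown per grid cell and emitter, so it does not explain why a denoiser reduces the number of sensors. Second, it treats only linear denoisers, and [1] identifies nonlinear ones as a challenge.

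**Contributions.** This work addresses both questions. Consider $m$ sensors, $K$ frequency bins, $R$ emitters, noise variance $\sigma^2$ and peak power $b$.

- **Recoverability under Linear Denoising:** With suitable weights, every near-optimal solution of the criterion in [1] has, after clipping, mean squared error at most of order
$$
\mu^2+\frac{\sigma^2(d_\Sigma+RK)}{mK}+\frac{b^2(d+1)}{m}.
$$
Here $d_\Sigma$ is the sum of the denoisers' traces, $d\le d_\Sigma$ is their joint degrees of freedom, and $\mu$ measures their mismatch with the map. The grid size does not appear, and the assumptions on the denoisers are weaker than in [1].

- **Optimality Analysis:** No estimator can improve this rate uniformly over denoisers with given degrees of freedom. When the emitters share one denoiser, a closed-form estimator also attains it.

- **Recoverability under Nonlinear Denoising:** We prove a $1/m$ bound for the minimum mean squared error (MMSE) denoiser of any prior on images. This is the function that a deep denoiser is trained to approximate.

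**Notation:** The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_{\rm op}$ the spectral norm. We write $\preceq$ for the semidefinite order, $\mathcal R(W)$ for the range of $W$, and $W^\dagger$ for its pseudoinverse. Also, $[n]=\{1,\dots,n\}$, and ${\rm clip}_b$ projects each entry onto $[0,b]$. The relations $\lesssim$ and $\gtrsim$ hide absolute constants only. Throughout, $t\ge1$ is a confidence parameter.

## II. Problem Statement and Remaining Challenges

### A. Problem Statement

The region has $n$ grid cells. We unfold the radio map tensor into a matrix $X^\natural\in\mathbb R^{n\times K}$. The emitter model is
$$
X^\natural=\sum_{r=1}^R s_r^\natural c_r^{\natural\top}=S^\natural C^{\natural\top},\qquad S^\natural\ge0,\quad C^\natural\ge0, \tag{1}
$$
with SLFs $s_r^\natural\in\mathbb R^n$ and PSDs $c_r^\natural\in\mathbb R^K$.

The sensor set $\Omega\subseteq[n]$ is uniformly distributed among the sets of size $m$. Let $p=m/n$, and let $P$ be the diagonal projector onto the coordinates in $\Omega$. We observe
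$$
Y=P(X^\natural+V+\sigma N). \tag{2}
$$
The matrix $N$ has i.i.d. standard Gaussian entries and is independent of $\Omega$. The perturbation $V$ is arbitrary. Taking $\sigma=0$ gives the noise model of [1]. The error of an estimate $X$ is
$$
{\rm MSE}(X)=\|X-X^\natural\|^2/(nK).
$$

### B. Latent Domain Plug-and-Play Denoising

Suppose the denoiser of emitter $r$ is the proximal map $x\mapsto\arg\min_s\{\|x-s\|^2+q_r(s)\}$. The criterion of [1] minimizes
$$
v(S,C)=\|Y-PSC^\top\|^2+\frac\rho2\sum_{r=1}^Rq_r(s_r)+\zeta\|C\|^2, \tag{3}
$$
where $\rho,\zeta>0$. A pair $(S,C)$ is *feasible* if it is nonnegative and $v(S,C)<\infty$.

The infimum of (3) need not be attained. We therefore call a feasible pair $(\hat S,\hat C)$ an *$\eta$-solution* if $v(\hat S,\hat C)\le\inf v+\eta$, and write $\hat X=\hat S\hat C^\top$. Optimal solutions are the case $\eta=0$.

A symmetric linear denoiser $x\mapsto Wx$ with $0\preceq W\preceq I$ corresponds to
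$$
q_W(s)=s^\top(W^\dagger-I)s\ \text{ for } s\in\mathcal R(W),\qquad q_W(s)=+\infty\ \text{ otherwise}.
$$
This follows by diagonalizing $W$; see also [1, Lemma 1]. Since $q_W(s)+\|s\|^2=\sup_y\{2y^\top s-y^\top Wy\}$,
$$
W\preceq W'\quad\Longrightarrow\quad q_{W'}\le q_W. \tag{4}
$$

### C. Existing Guarantees

Theorem 1 of [1] bounds $\sqrt{{\rm MSE}(\hat X)}$ by a fitting term, a noise term and a sampling gap. Its bound on the squared gap is at least
$$
\xi\sqrt{\frac12\Big(\frac1m-\frac1n\Big)\log\frac{2\mathcal N}{\delta}}. \tag{5}
$$
Here $\delta$ is the failure probability and $\xi\ge\|\hat X\|^2/K$. The covering number $\mathcal N$ is estimated using $R(n+K)$ parameters.

The works [2], [3] give guarantees for SLFs produced by a generator with a low-dimensional input. More recently, Xu, Shrestha and Fu [4] analyzed posterior sampling with diffusion priors on both factors. Their result concerns a different estimator and requires the priors to approximate the true distributions of the factors. Approximate error formulas for single-band diffusion estimators appear in [6].

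For PnP in the data domain, [7] assumes a restricted eigenvalue condition. The work [8] treats linear denoisers under compressive measurements, in terms of their rank. Wolf et al. [9] treat MMSE denoisers when the measurement operator is injective on a tangent cone of the convex hull of the prior's support. These results do not cover the bilinear criterion (3).

### D. Challenges

For $m\le n/2$, the quantity (5) is at least $\frac12\sqrt n\,\|\hat X\|^2/(nK)$, even if $\mathcal N=1$. Hence a better covering number cannot make the bound of [1] informative. That bound also gains nothing from averaging the noise.

Three obstacles stand in the way of a sharp result. A denoiser may leave unpenalized some patterns that random sensors miss. The contributions of different emitters may cancel, so the error of the map does not control the errors of the factors. Finally, a nonlinear denoiser has no spectrum from which to read its complexity.

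## III. Proposed Approach

### A. Complexity and Mismatch

**Assumption 1.** For each $r$, $q_r=q_{W_r}$ for a deterministic symmetric matrix with $0\preceq W_r\preceq I$.

Compared with [1, Assumption 1], this drops entrywise nonnegativity, irreducibility and the requirement that at most one eigenvalue equal one.

**Definition 1 (Degrees of Freedom).** Let $\bar W$ have the least trace among symmetric matrices with $W_r\preceq\bar W\preceq I$ for all $r$. Set
$$
d={\rm tr}\,\bar W,\qquad d_\Sigma=\sum_r{\rm tr}\,W_r,\qquad \bar d=d_\Sigma+R(K+t).
$$

The trace of a smoother is the classical effective dimension of ridge regression; see, e.g., [10]. For a shared denoiser $W$, we have $d={\rm tr}\,W$ and $d_\Sigma=Rd$.

In general, $d\le d_\Sigma$. To see this when all $W_r\prec I$, put $A_r=W_r(I-W_r)^{-1}$ and $A=\sum_rA_r$. Then $I-(I+A)^{-1}$ dominates every $W_r$, and its trace is $\sum_r{\rm tr}(A_r(I+A)^{-1})\le d_\Sigma$. The general case follows by applying this to $(1-\epsilon)W_r$ and using compactness.

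**Definition 2 (Mismatch Class).** The class $\mathbb X(\mu,b)$ consists of the maps $X^\natural\in[0,b]^{n\times K}$ for which some feasible pair $(S^\circ,C^\circ)$ satisfies $X^\circ=S^\circ C^{\circ\top}\in[0,b]^{n\times K}$ and
$$
\max\{\|X^\natural-X^\circ\|,\ J(S^\circ,C^\circ)\}\le\mu\sqrt{nK},\qquad J(S,C):=\sum_r\|c_r\|\sqrt{q_r(s_r)}.
$$

One may take the true factors as $(S^\circ,C^\circ)$ when they are feasible, as [1] requires. If the denoisers are entrywise nonnegative, one may instead take $s_r^\circ=W_rs_r^\natural$ and $C^\circ=C^\natural$. Because $\|s-Ws\|^2+q_W(Ws)=s^\top(I-W)s$, this choice gives
$$
\mu=\frac1{\sqrt{nK}}\sum_r\|c_r^\natural\|\sqrt{s_r^{\natural\top}(I-W_r)s_r^\natural}. \tag{6}
$$
This quantity is always finite and involves no inverse of $W_r$.

### B. Controlling the Unsensed Cells and the Noise

The first lemma replaces the additive gap (5) by a multiplicative comparison.

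**Lemma 1.** Let $0\preceq W\preceq I$ be deterministic.

(a) With probability at least $1-3e^{-t}$, there is a set $\mathcal B\subseteq[n]$ with $|\mathcal B|/n\le120({\rm tr}\,W+t)/m$ such that
$$
p\sum_{i\notin\mathcal B}f_i^2\le36\big(\|Pf\|^2+p\,q_W(f)\big)\qquad\text{for all } f\in\mathbb R^n. \tag{7}
$$

(b) If $m\ge8(1+n\max_iW_{ii})(t+\log n)$, then (7) holds with $\mathcal B=\emptyset$ with probability at least $1-e^{-t}$.

*Proof:* See Appendix B.

Part (b) is the usual stability argument for least squares [11]. The closest precedent for part (a) that we know is the reweighting of coherent rows in [12], whose sampling guarantee carries a logarithmic factor. Our proof uses a barrier function, in the spirit of [13], and a leave-one-out leverage argument, as in [14]. The pairing of forward and reverse martingales is taken from [15].

**Lemma 2.** Let Assumption 1 hold and fix $X^\circ$. With probability at least $1-3e^{-t}$, every feasible pair satisfies
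$$
\langle PN,\Delta\rangle\le C_1\sqrt{\bar d}\,\big(\|P\Delta\|+\sqrt p\,J(S,C)\big),\qquad\Delta=SC^\top-X^\circ,
$$
where $C_1$ is an absolute constant.

*Proof:* See Appendix C.

Cancellation among emitters is handled by viewing the leading part of $\Delta$ as the image of a polynomial map. Covering numbers of such images are studied in [16]. Here we estimate them through Warren's theorem [17].

## IV. Performance Analysis

### A. Recoverability under Linear Denoising

The weights in (3) enter only through $\kappa=\sqrt{2\rho\zeta n/(m^2K)}$. Define
$$
\varsigma^2=\frac{\sigma^2\bar d}{mK},\qquad
\varepsilon^2=\mu^2+\varsigma^2+\frac{b^2(d+t)}m+\frac{\|PV\|^2+\eta}{mK}. \tag{8}
$$

**Theorem 1 (Recoverability).** Suppose that Assumption 1 holds, $X^\natural\in\mathbb X(\mu,b)$, and $\kappa\ge4C_1\varsigma$. With probability at least $1-7e^{-t}$, for all $\eta\ge0$, every $\eta$-solution of (3) satisfies
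$$
{\rm MSE}({\rm clip}_b\hat X)\lesssim\kappa^2+\varepsilon^4/\kappa^2. \tag{9}
$$
If $m\ge8(1+n\max_i\bar W_{ii})(t+\log n)$, the same statement holds for $\hat X$ without clipping, and the term $b^2d/m$ can be deleted from (8).

*Proof:* See Appendix D.

Take $V=0$, $\eta\le Kb^2$ and, say, $t=7$. Choosing $\kappa$ of the order of $\varepsilon$ gives
$$
{\rm MSE}({\rm clip}_b\hat X)\lesssim\min\Big\{b^2,\ \mu^2+\frac{\sigma^2(d_\Sigma+RK)}{mK}+\frac{b^2(d+1)}m\Big\}. \tag{10}
$$
The sampling term decays as $1/m$, compared with $1/\sqrt m$ in (5), and the Gaussian noise is averaged out.

For an example, take a periodic grid on the unit square. Let $W=BB^\top$, where $B$ averages over $h\times h$ cells, so that $d=n/h^2$. We have $s^\top(I-W)s=\frac12\sum_{i,j}W_{ij}(s_i-s_j)^2$. Hence (6) gives $\mu^2=O(d^{-\beta})$ for fixed PSDs and SLFs with Hölder exponent $\beta\le1$. Taking $d$ of order $m^{1/(1+\beta)}$ yields ${\rm MSE}=O(m^{-\beta/(1+\beta)})$, however fine the grid is.

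Clipping cannot be dropped in general. Let $R=K=1$, $X^\natural=0$ and $\sigma>0$, and let $W$ project onto $(1,\epsilon,\dots,\epsilon)$. If cell 1 is unsensed, near-optimal solutions assign it about $1/\epsilon$ times the positive part of the sample mean. On the other hand, the proof allows $b$ in (8) and (9) to be enlarged after seeing the data. Enlarging it to cover the entries of $\hat X$ gives a bound for the unclipped estimate.

### B. Optimality Analysis

**Theorem 2 (Minimax Lower Bound).** Let $m\le n/2$, $\mu,b>0$ and $V=0$. Let $d_0,d_1$ be integers with $R\le\min\{d_0,K\}$ and $d_0\le d_1\le\min\{Rd_0,m\}$. There are entrywise positive denoisers satisfying Assumption 1, with ${\rm tr}\,W_r\le d_0$ and $d\le d_1$, for which the following holds. For every estimator $\tilde X$, some $X^\natural\in\mathbb X(\mu,b)$ of the form (1) gives, with probability at least $1/20$,
$$
{\rm MSE}(\tilde X)\gtrsim\min\Big\{b^2,\ \mu^2+\frac{\sigma^2R(d_0+K)}{mK}+\frac{b^2d_1}m\Big\}. \tag{11}
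$$

*Proof:* See Appendix E.

By Perron's theorem, these denoisers also satisfy the stronger assumption of [1]. Thus (10) is the minimax rate in the worst case over denoisers with given degrees of freedom. Particular denoisers can do better, as the last part of Theorem 1 shows.

Problem (3) is nonconvex. With a shared denoiser, however, the rate is also attained by a form of reduced-rank ridge regression [18]. It needs neither $\mu$ nor $\sigma$ as input.

**Proposition 1 (Closed-Form Estimator).** Let Assumption 1 hold with $W_r=W$ for all $r$, and let $X^\natural\in\mathbb X(\mu,b)$. Put
$$
G=W^{1/2}PW^{1/2}+p(I-W),\qquad F=W^{1/2}(G^\dagger)^{1/2}.
$$
Let $\hat\Theta$ be the rank-$R$ truncated singular value decomposition (SVD) of $F^\top Y$. With probability at least $1-6e^{-t}$, ${\rm MSE}({\rm clip}_b(F\hat\Theta))\lesssim\varepsilon^2$, where $\eta=0$ in (8).

*Proof:* See Appendix D.

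### C. Recoverability under Nonlinear Denoising

Let $\nu$ be any probability distribution on images in $[0,1]^n$, and let $\gamma>0$ be a denoising level. Define
$$
H(x)=-\log\int e^{-\|x-z\|^2/(2\gamma^2)}d\nu(z),\qquad d\pi_x(z)=e^{H(x)-\|x-z\|^2/(2\gamma^2)}d\nu(z).
$$
The MMSE denoiser is $\mathcal D(x)=\mathbb E_{\pi_x}z$. Gribonval [19] showed that such denoisers are proximal maps. We use the following form of the regularizer, which comes from the Gibbs variational principle. Below, ${\rm KL}$ is the Kullback–Leibler divergence.

**Lemma 3.** Let
$$
q_\nu(s)=\inf\big\{\mathbb E_\pi\|z-s\|^2+2\gamma^2{\rm KL}(\pi\|\nu):\ \mathbb E_\pi z=s\big\}.
$$
Then $\mathcal D(x)$ is the unique minimizer of $\|x-s\|^2+q_\nu(s)$, and the minimum is $2\gamma^2H(x)$.

*Proof:* See Appendix F.

**Assumption 2.** Model (1) holds with $S^\natural\in[0,1]^{n\times R}$ and $\|C^\natural\|\le A$. In (3), $q_r=q_\nu$ for all $r$, and feasibility includes the constraint $\|C\|\le A$.

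**Theorem 3 (Recoverability with MMSE Denoisers).** Let Assumption 2 hold with $\gamma^2\le n/m$, $\zeta\le1$ and $\rho=100(\sigma^2+RA^2)/\gamma^2$. Put $H^\natural=\sum_rH(s_r^\natural)$ and $b_A^2=RA^2/K$. With probability at least $1-4e^{-t}$, for all $\eta\ge0$, every $\eta$-solution satisfies
$$
{\rm MSE}(\hat X)\lesssim\frac{b_A^2(H^\natural+R+t)}m+\frac{\sigma^2(H^\natural+RK+t)}{mK}+\frac{\|PV\|^2+\eta}{mK}. \tag{12}
$$

*Proof:* See Appendix F.

The proof uses the PAC-Bayesian change of measure [20]. A variance-plus-divergence penalty plays a similar role in Q-aggregation [21].

Theorem 3 needs no nonexpansiveness of $\mathcal D$, and its weights do not depend on $H^\natural$. At $\gamma^2=n/m$, for every $\epsilon>0$,
$$
\frac{H(s)}m\le\frac{\epsilon^2}2+\frac1m\log\frac1{\nu\{z:\|z-s\|\le\epsilon\sqrt n\}}.
$$
Hence, for fixed $R$, it suffices that the image prior give mass $e^{-o(m)}$ to small neighborhoods of the SLFs. This quantifies when a natural image denoiser can be transferred to radio maps. For one emitter, the dependence of (12) on $H^\natural$, $K$ and $m$ is optimal in the worst case over priors; see the end of Appendix E.

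## V. Conclusion

This paper determined the worst-case recovery rate of latent domain PnP denoising with linear denoisers. It also extended fast-rate recoverability to exact MMSE denoisers. As in [1], the guarantees for (3) concern the criterion, and the denoisers are treated as fixed. We do not prove that the algorithm of [1] achieves a small optimization gap $\eta$. Denoisers whose weights are computed from the same measurements also remain to be analyzed.

## Appendix A: Standard Tools

**(T1) Sampled sums.** For $w_i\in[0,B]$, we have $\mathbb E\exp(\sum_{i\in\Omega}w_i/B)\le\exp(2p\sum_iw_i/B)$. This follows from the comparison with sampling with replacement [22, Theorem 4] and from $e^x\le1+2x$ on $[0,1]$. Thus $\sum_{i\in\Omega}w_i\le2p\sum_iw_i+Bt$ with probability at least $1-e^{-t}$.

**(T2) Adapted sums.** Let $\xi_k\in[0,1]$ be a finite adapted sequence, with conditional means $\bar\xi_k$ given the past. Both $\exp\sum(\xi_k-2\bar\xi_k)$ and $\exp\sum(\bar\xi_k/2-\xi_k)$ are supermartingales. Hence each of
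$$
\sum\xi_k\le2\sum\bar\xi_k+t,\qquad\sum\bar\xi_k\le2\sum\xi_k+2t
$$
holds with probability at least $1-e^{-t}$.

**(T3) Gaussian suprema** [23]. For a fixed matrix $M$, Chevet's inequality and Gaussian concentration give $\|M^\top N\|_{\rm op}\lesssim\|M\|+\sqrt{K+t}\,\|M\|_{\rm op}$ with probability at least $1-e^{-t}$.

Let $\mathcal T$ be a subset of the unit sphere, and let $k\ge1$. Suppose its $\epsilon$-separated subsets have log-cardinality $\lesssim k\log(4/\epsilon)$ for all $\epsilon\le2$. Dudley's inequality and concentration give $\sup_{h\in\mathcal T}\langle N,h\rangle\lesssim\sqrt{k+t}$ with the same probability.

**(T4) Sign patterns** [17]. If $L\ge k$, then $L$ polynomials of degree at most two in $k$ variables realize at most $(8eL/k)^k$ sign patterns in $\{\pm1\}^L$.

**(T5) Matrix Chernoff bound** [24, Theorem 2.2]. Let $M_i\succeq0$ be $n\times n$ matrices with $\|M_i\|_{\rm op}\le B$ and $\mathbb E\sum_{i\in\Omega}M_i=I$. Then $\sum_{i\in\Omega}M_i\succeq I/2$ with probability at least $1-ne^{-1/(8B)}$.

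**(T6) Change of measure** [20]. Let $\phi(z)$ be a jointly measurable random function with $\mathbb Ee^{\phi(z)}\le1$ for each $z$, and fix a prior $\pi_0$. With probability at least $1-e^{-t}$, all distributions $\pi$ satisfy $\mathbb E_\pi\phi\le{\rm KL}(\pi\|\pi_0)+t$.

We also use the random quantity
$$
\hat d(W)={\rm tr}\,W+\sum_{i\in\Omega}\min\{1,W_{ii}/p\}.
$$
By (T1), $\hat d(W)\le3\,{\rm tr}\,W+t$ with probability at least $1-e^{-t}$.

## Appendix B: Proof of Lemma 1

Let $x_i$ be the $i$th column of $W^{1/2}$. It suffices to consider $f=W^{1/2}a$ with $a\in\mathcal R(W)$. Then $f_i=x_i^\top a$ and $q_W(f)=a^\top(I-W)a$.

### A. A Barrier Function

Fix $\epsilon>0$, and put $\theta=p/18$ and $\Lambda=p(I-W)+\epsilon I$. For $T\subseteq[n]$, let $A_T=\sum_{i\in T}x_ix_i^\top$ and $G_T=\Lambda+A_T$. Write $\hat d=\hat d(W)$. For $T\subseteq\Omega$,
$$
\begin{aligned}
{\rm tr}(I-\Lambda G_T^{-1})&\le{\rm tr}\big(I-\Lambda(G_T+pW)^{-1}\big)\\
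&={\rm tr}\big((pW+A_T)((p+\epsilon)I+A_T)^{-1}\big)\le\hat d.
\end{aligned} \tag{13}
$$
The last step uses $x_i^\top(pI+A_T)^{-1}x_i\le\min\{1,W_{ii}/p\}$ for $i\in T$.

On positive definite matrices $B$, consider
$$
{\rm tr}(G_TB)-\log\det B+\psi(B),\qquad\psi(B)=-\theta\sum_{i=1}^n\log(1+x_i^\top Bx_i).
$$
The function $\psi$ is convex. The whole expression is strictly convex and diverges at the boundary and at infinity. Let $B_T$ be its minimizer, and put
$$
\ell_i(T)=x_i^\top B_Tx_i,\qquad u_i(T)=\frac{\ell_i(T)}{1+\ell_i(T)}.
$$
Stationarity gives
$$
0\prec B_T^{-1}=G_T-\theta\sum_{i=1}^n(1-u_i(T))x_ix_i^\top. \tag{14}
$$
In particular, $B_T\succeq G_T^{-1}$. Multiply (14) by $B_T$ and take traces. Since $(1-u_i)\ell_i=u_i$, (13) yields
$$
\sum_{i\in T}\ell_i(T)={\rm tr}(I-\Lambda B_T)+\theta\sum_{i=1}^nu_i(T)\le\hat d+\theta\sum_{i=1}^nu_i(T),\qquad T\subseteq\Omega. \tag{15}
$$

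Next, we show that
$$
u_j(T)\le\ell_j(T\cup\{j\})\qquad\text{for } j\notin T. \tag{16}
$$
Write $B,\ell$ for $B_T,\ell_j(T)$, and $B',\ell'$ for their counterparts at $T\cup\{j\}$. Stationarity gives
$$
B'^{-1}-B^{-1}=x_jx_j^\top+\nabla\psi(B')-\nabla\psi(B).
$$
Put $M=B'^{-1/2}(B-B')B^{-1/2}$. By the monotonicity of $\nabla\psi$,
$$
\|M\|^2=\langle B'^{-1}-B^{-1},B-B'\rangle\le\ell-\ell'.
$$
On the other hand, $\ell-\ell'=(B'^{1/2}x_j)^\top M(B^{1/2}x_j)\le\sqrt{\ell\ell'}\,\|M\|$. Therefore $\ell-\ell'\le\ell\ell'$, which is (16).

### B. Proof of Part (a)

List $\Omega$ in uniformly random order as $i_1,\dots,i_m$. Put
$$
T_k=\{i_1,\dots,i_k\},\qquad U_k=\frac1n\sum_{i=1}^nu_i(T_k),\qquad\xi_k=u_{i_{k+1}}(T_k)\in[0,1].
$$
All sums over $k$ below run from $\lfloor m/2\rfloor$ to $m-1$. Let $\Sigma=\sum_kU_k$.

First reveal the sets $T_k$ in increasing order. Given the past, $i_{k+1}$ is uniform outside $T_k$. By $u_i\le\ell_i$ and (15), the conditional mean of $\xi_k$ is at least
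$$
\frac1n\sum_{i\notin T_k}u_i(T_k)\ge(1-\theta)U_k-\hat d/n.
$$
Thus (T2) gives, with probability at least $1-e^{-t}$,
$$
\tfrac{17}{18}\Sigma-\hat d\le2\sum_k\xi_k+2t.
$$

Now reveal the sets in decreasing order. Given $T_m,\dots,T_{k+1}$, the index $i_{k+1}$ is uniform in $T_{k+1}$. By (16) and (15), the conditional mean of $\xi_k$ is at most $(\hat d+\theta nU_{k+1})/(k+1)$. We have
$$
\sum_k\frac1{k+1}\le1,\qquad\frac{\theta n}{k+1}\le\frac19,\qquad\sum_kU_{k+1}\le\Sigma+1.
$$
Thus (T2) gives, with probability at least $1-e^{-t}$,
$$
\sum_k\xi_k\le2\hat d+\tfrac29(\Sigma+1)+t.
$$

The two bounds imply $\Sigma\le10(\hat d+t)$. Hence $U_k\le20(\hat d+t)/m$ for some $k$. Take $\mathcal B=\{i:u_i(T_k)>1/2\}$. On the further event $\hat d\le3\,{\rm tr}\,W+t$,
$$
|\mathcal B|/n\le2U_k\le120({\rm tr}\,W+t)/m.
$$
Moreover, (14) and $T_k\subseteq\Omega$ give
$$
\frac p{36}\sum_{i\notin\mathcal B}x_ix_i^\top\preceq A_\Omega+p(I-W)+\epsilon I. \tag{17}
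$$

So, for each $\epsilon>0$, a set of the required size satisfying (17) exists with probability at least $1-3e^{-t}$. These events decrease as $\epsilon\downarrow0$. There are finitely many possible sets, so on their intersection one set satisfies (17) with $\epsilon=0$. Evaluating the quadratic forms at $a$ gives (7).

### C. Proof of Part (b)

Apply (T5) to $M_i=x_ix_i^\top/p+(I-W)/m$, with $B=(1+n\max_iW_{ii})/m$. On the resulting event,
$$
\|f\|^2\le\|a\|^2\le2\big(\|Pf\|^2/p+q_W(f)\big).\qquad∎
$$

## Appendix C: Proof of Lemma 2

### A. Splitting the SLFs

Fix $r$. Let $\mathcal E$ be spanned by the eigenvectors of $W_r$ with eigenvalues above $1/2$, so that $\dim\mathcal E\le2\,{\rm tr}\,W_r$. Let $\Gamma$ vanish on $\mathcal E$ and equal $W_r(I-W_r)^{-1}$ on $\mathcal E^\perp$. Then $0\preceq\Gamma\preceq2W_r$. Every $s_r\in\mathcal R(W_r)$ lies in $\mathcal E+\Gamma^{1/2}y_r$ for some $y_r$ with $\|y_r\|^2\le q_r(s_r)$.

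Split the SVD of $P\Gamma^{1/2}$ as $M_r'+M_r$, where $M_r'$ contains the singular values above $\sqrt p$. With $\mathcal U_r=P\mathcal E+\mathcal R(M_r')$, we obtain
$$
Ps_r=u_r+M_ry_r,\qquad u_r\in\mathcal U_r,\qquad\|M_r\|_{\rm op}\le\sqrt p.
$$
Let $\omega_j$ be the eigenvalues of $P\Gamma P$. Jensen's inequality for the concave function $\min\{1,\cdot\}$ gives
$$
{\rm rank}\,M_r'+\|M_r\|^2/p=\sum_j\min\{1,\omega_j/p\}\le\sum_{i\in\Omega}\min\{1,\Gamma_{ii}/p\}.
$$
Hence $\dim\mathcal U_r+\|M_r\|^2/p\le2\hat d(W_r)$. By (T1) with $B=R$, we have $\sum_r\hat d(W_r)\le3\bar d$ with probability at least $1-e^{-t}$. Condition on such an $\Omega$, and write
$$
P\Delta=h+g,\qquad h=\sum_ru_rc_r^\top-PX^\circ,\qquad g=\sum_rM_ry_rc_r^\top.
$$

Clearly $\|g\|\le\sqrt p\,J(S,C)$. Apply (T3) to each $M_r$, with $t+\log R$ in place of $t$. With probability at least $1-e^{-t}$, all feasible pairs satisfy
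$$
\langle N,g\rangle\le\max_r\|M_r^\top N\|_{\rm op}\,J(S,C)\lesssim\sqrt{p\bar d}\,J(S,C). \tag{18}
$$

### B. The Polynomial Part

The matrix $h$ is a polynomial of degree at most two in $k=\sum_r(\dim\mathcal U_r+K)\le7\bar d$ variables. Consider $\mathcal N$ nonzero values of $h$ whose normalizations $h/\|h\|$ are $\epsilon$-separated, where $\epsilon\le2$.

A Gaussian hyperplane through the origin separates two such values with probability equal to their angle divided by $\pi$. This is at least $\epsilon/\pi$. By a union bound, there are $L=k+\lceil2\pi\epsilon^{-1}\log\mathcal N\rceil$ linear functionals that give all $\mathcal N$ values distinct strict sign patterns.

Apply (T4) to these functionals composed with $h$. With $y=k^{-1}\log\mathcal N$,
$$
e^y\le8e(2+2\pi y/\epsilon)\lesssim e^{y/2}/\epsilon.
$$
Thus $\log\mathcal N\lesssim k\log(4/\epsilon)$. By (T3), with probability at least $1-e^{-t}$, every value of $h$ satisfies $\langle N,h\rangle\lesssim\sqrt{\bar d}\,\|h\|$. Combining this with (18) and $\|h\|\le\|P\Delta\|+\sqrt p\,J(S,C)$ proves the lemma. ∎

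## Appendix D: Proofs of Theorem 1 and Proposition 1

Fix $(S^\circ,C^\circ)$ as in Definition 2. Put $J^\circ=J(S^\circ,C^\circ)$ and $E=X^\natural+V-X^\circ$. By (T1), with probability at least $1-e^{-t}$, we have $\|P(X^\natural-X^\circ)\|^2\le2mK\mu^2+Kb^2t$. On this event,
$$
\|PE\|\lesssim\varepsilon\sqrt{mK}. \tag{19}
$$

### A. Proof of Theorem 1

Intersect this event with those of Lemma 2 and of Lemma 1(a) for $\bar W$. The total failure probability is at most $7e^{-t}$. Put $\lambda=\sqrt{2\rho\zeta}$, $\Delta=\hat X-X^\circ$ and $\hat J=J(\hat S,\hat C)$.

By the arithmetic–geometric mean inequality, the two penalties in (3) sum to at least $\lambda J(S,C)$. This value is also their infimum over the rescalings $(s_r,c_r)\mapsto(a_rs_r,c_r/a_r)$ with $a_r>0$. Therefore
$$
\|P(E+\sigma N-\Delta)\|^2+\lambda\hat J\le\|P(E+\sigma N)\|^2+\lambda J^\circ+\eta.
$$
Let $x=\|P\Delta\|/\sqrt{mK}$ and $y=\hat J/\sqrt{nK}$. Expand the square, apply Lemma 2 and divide by $mK$:
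$$
x^2+\kappa y\le\frac{2\|PE\|}{\sqrt{mK}}\,x+2C_1\varsigma(x+y)+\kappa\mu+\frac\eta{mK}.
$$
Since $2C_1\varsigma\le\kappa/2$, (19) gives $x^2+\kappa y\lesssim\varepsilon^2+\kappa\varepsilon$. Using $2\varepsilon^2\le\kappa^2+\varepsilon^4/\kappa^2$, we obtain
$$
x^2+y^2+\varepsilon^2\lesssim\kappa^2+\varepsilon^4/\kappa^2. \tag{20}
$$

The map $X\mapsto(\sum_kq_{\bar W}(X(:,k)))^{1/2}$ is a seminorm on matrices with columns in $\mathcal R(\bar W)$. By (4), its value at $s_rc_r^\top$ is at most $\|c_r\|\sqrt{q_r(s_r)}$. Its value at $\Delta$ is therefore at most $\hat J+J^\circ$. Summing (7) over the columns of $\Delta$ gives
$$
\frac1{nK}\sum_{i\notin\mathcal B}\|\Delta(i,:)\|^2\le36\big(x^2+(y+\mu)^2\big).
$$
Clipping does not increase any entrywise error, and it makes each such error at most $b$. Hence
$$
{\rm MSE}({\rm clip}_b\hat X)\le\frac2{nK}\sum_{i\notin\mathcal B}\|\Delta(i,:)\|^2+2\mu^2+\frac{b^2|\mathcal B|}n. \tag{21}
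$$
The last term is at most $120\varepsilon^2$, so (20) gives (9).

Clipping and the term $b^2d/m$ were used only for the rows in $\mathcal B$. Replacing Lemma 1(a) by Lemma 1(b) proves the last statement. ∎

### B. Proof of Proposition 1

Put $A^\circ=(W^\dagger)^{1/2}X^\circ$ and $\Theta^\circ=G^{1/2}A^\circ$. Both have rank at most $R$. By the definition of $G$,
$$
F^\top Y-\Theta^\circ=F^\top P(E+\sigma N)-p(G^\dagger)^{1/2}(I-W)A^\circ.
$$
Since $p(I-W)\preceq G$, the last term has norm at most $\sqrt p\,\|(I-W)^{1/2}A^\circ\|\le\sqrt p\,J^\circ$. Also $\|PF\|_{\rm op}\le1$. Letting $\epsilon\downarrow0$ in (13) gives $\|PF\|^2={\rm tr}(G^\dagger A_\Omega)\le\hat d(W)$.

The optimality of the truncated SVD gives $\|\hat\Theta-\Theta^\circ\|^2\le2\langle F^\top Y-\Theta^\circ,\hat\Theta-\Theta^\circ\rangle$. The difference $\hat\Theta-\Theta^\circ$ has rank at most $2R$. Thus (19), (T3) and the bound on $\hat d(W)$ give, with probability at least $1-3e^{-t}$,
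$$
\|\hat\Theta-\Theta^\circ\|\le2\big(\|PE\|+\sqrt p\,J^\circ+\sigma\sqrt{2R}\,\|F^\top PN\|_{\rm op}\big)\lesssim\varepsilon\sqrt{mK}.
$$

The columns of $\hat\Theta$ lie in $\mathcal R(G)$. With $A'=(G^\dagger)^{1/2}\hat\Theta-A^\circ$, we therefore have $\hat\Theta-\Theta^\circ=G^{1/2}A'$ and $\Delta:=F\hat\Theta-X^\circ=W^{1/2}A'$. It follows that
$$
\|P\Delta\|^2+p\sum_kq_W(\Delta(:,k))\le\|\hat\Theta-\Theta^\circ\|^2.
$$
Lemma 1(a) and (21), with $F\hat\Theta$ in place of $\hat X$, finish the proof. ∎

## Appendix E: Proof of Theorem 2

We use Assouad's method [25]. It suffices to obtain each of the four summands in (11), capped at $b^2$, and then select the construction for the largest one.

### A. Reduction to Testing

Choose $L$ disjoint rectangles in $[n]\times[K]$, each with $w$ entries. Let $X^\natural$ equal $a\theta_j$ on rectangle $j$ and zero elsewhere, where the $\theta_j\in\{0,1\}$ are independent fair bits. Suppose that every test of each bit errs with probability at least $1/10$, even when the other bits are revealed.

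Decode the bits by rounding the average of $\tilde X$ on each rectangle to $0$ or $a$. Each wrong bit costs at least $a^2w/4$ in squared error. The fraction of wrong bits has mean at least $1/10$, so it is at least $1/20$ with probability at least $1/20$. Hence, for some fixed choice of the bits, with probability at least $1/20$,
$$
{\rm MSE}(\tilde X)\ge\frac{a^2Lw}{80nK}. \tag{22}
$$

The testing condition holds in two cases.

(i) *Each rectangle is unobserved with probability at least $1/2$.* The error probability is then at least $1/4$.

(ii) *The amplitude satisfies $0<a^2\le\sigma^2L/(mK)$.* A rectangle has on average $pw\le mK/L$ observed entries. It therefore has at most $2mK/L$ of them with probability at least $1/2$. The error probability is then at least $\frac12\Phi(-1/\sqrt2)>1/10$, where $\Phi$ is the standard normal distribution function.

### B. The Denoisers

Take at most $d_1$ disjoint blocks of cells, and assign between $1$ and $d_0$ of them to each emitter. A block may be assigned to several emitters. Let $\Pi_r$ project onto the span of the indicators of the blocks of emitter $r$. Put
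$$
W_r=(1-\epsilon)\Pi_r+\epsilon\mathbf 1\mathbf 1^\top/n,\qquad0<\epsilon<1.
$$
These matrices are entrywise positive, satisfy Assumption 1, and have trace at most $d_0$. The same formula with all the blocks gives a common upper bound, so $d\le d_1$.

If $s_r$ is the indicator of a union of blocks of emitter $r$, then (4) gives $q_r(s_r)\le n\epsilon/(1-\epsilon)$. For PSDs with entries in $[0,b]$, it follows that $J\le Rb\sqrt{nK\epsilon/(1-\epsilon)}$. Fix $\epsilon$ so that this is at most $\mu\sqrt{nK}$. The maps in constructions 1–3 below then belong to $\mathbb X(\mu,b)$, with $X^\circ=X^\natural$.

### C. The Four Constructions

1. *Missed regions.* Take $d_1$ blocks of size $\lfloor n/(2m)\rfloor\ge n/(4m)$ and distribute them among the emitters, each block going to one emitter. The rectangles are the blocks times $[K]$. Take $a=b$ and $c_r=b\mathbf 1$. Case (i) applies, and (22) is $\gtrsim b^2d_1/m$.

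2. *Noise in the SLFs.* Give every emitter the same $d_0$ blocks of size $\lfloor n/d_0\rfloor$. Take $R$ disjoint bands of $\lfloor K/R\rfloor$ bins, and let $c_r$ be $a$ times the indicator of band $r$. The rectangles are the $L=Rd_0$ products of a block and a band.

3. *Noise in the PSDs.* Give each emitter its own block of size $\lfloor n/R\rfloor$. Let $s_r$ be its indicator and let $c_r\in\{0,a\}^K$. The rectangles are the $L=RK$ products of a block and a bin.

4. *Mismatch.* Use any of the denoisers above. Take the $n$ rows as rectangles, with $a=\min\{\mu,b\}$. These maps have the form (1) and belong to $\mathbb X(\mu,b)$, with $X^\circ=0$. Case (i) applies because $m\le n/2$, and (22) is $\gtrsim\min\{\mu^2,b^2\}$.

Constructions 2 and 3 are needed only when $\sigma>0$. In both, take $a^2=\min\{b^2,\sigma^2L/(mK)\}$. Case (ii) applies, and the rectangles cover at least a quarter of all entries. Hence (22) is $\gtrsim a^2$. This proves (11). ∎

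For the claim after Theorem 3, take $R=1$, $d_1=d_0$ and $A=b\sqrt K$ in constructions 1–3. Let $\nu$ be uniform on the indicators of all unions of blocks. Assumption 2 then holds, with $b_A=b$ and $H^\natural\le d_0\log2$ for every $\gamma$. The resulting lower bound is (11) without the term $\mu^2$. It matches (12) at $H^\natural=d_0\log2$, up to the trivial cap $b^2$.

## Appendix F: Proofs of Lemma 3 and Theorem 3

### A. Proof of Lemma 3

For a distribution $\pi\ll\nu$ with mean $s$, the definition of $\pi_x$ gives
$$
\|x-s\|^2+\mathbb E_\pi\|z-s\|^2+2\gamma^2{\rm KL}(\pi\|\nu)=2\gamma^2\big(H(x)+{\rm KL}(\pi\|\pi_x)\big).
$$
The last divergence vanishes at $\pi=\pi_x$. By Pinsker's inequality, it is always at least $2\|s-\mathcal D(x)\|_\infty^2$. Both claims follow. ∎

### B. Bounds for All Feasible Pairs

For a feasible pair, put $\Delta=SC^\top-X^\natural$ and $Q=\gamma^{-2}\sum_rq_\nu(s_r)$. Since $\gamma^{-2}\ge p$, there are distributions $\pi_r$ with means $s_r$ such that
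$$
\sum_r\big(p\,\mathbb E_{\pi_r}\|z_r-s_r\|^2+2\,{\rm KL}(\pi_r\|\nu)\big)\le Q+1. \tag{23}
$$
Let $\pi$ be their product, and put
$$
\Delta_z=\sum_rz_rc_r^\top-X^\natural,\qquad U_z=[z_1,\dots,z_R,S^\natural]\in[0,1]^{n\times2R}.
$$
Then $\mathbb E_\pi\Delta_z=\Delta$. Column $k$ of $\Delta_z$ is $U_za_k$, where $a_k=(C(k,:),-C^\natural(k,:))^\top$ and $\sum_k\|a_k\|_1^2\le4RA^2$.

We apply (T6) three times. None of the three events depends on $(S,C)$.

*Variance at the sensors.* Take the prior $\nu\otimes\nu$ and $\phi(z,z')=\|P(z-z')\|^2-2p\|z-z'\|^2$, which is admissible by (T1). Evaluating at $\pi_r\otimes\pi_r$ and using (23) gives $\mathbb E_{\pi_r}\|P(z_r-s_r)\|^2\le3(Q+t)$. By the independence of the $z_r$,
$$
\mathbb E_\pi\|P\Delta_z\|^2\le\|P\Delta\|^2+3A^2(Q+t). \tag{24}
$$

*Noise.* Let $\Pi_z$ project onto $\mathcal R(PU_z)$. Given $\Omega$, the variable $\|\Pi_zN\|^2$ is chi-squared with at most $2RK$ degrees of freedom. Hence $\phi=\|\Pi_zN\|^2/4-RK$ is admissible. With the prior $\nu^{\otimes R}$, we obtain
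$$
\mathbb E_\pi\|\Pi_zN\|^2\le6(Q+t)+4RK.
$$
Now $\langle PN,\Delta\rangle=\mathbb E_\pi\langle\Pi_zN,P\Delta_z\rangle$. Using $2xy\le x^2/4+4y^2$ and (24),
$$
2|\langle P(V+\sigma N),\Delta\rangle|\le\tfrac12\|P\Delta\|^2+24(\sigma^2+A^2)(Q+t)+16\sigma^2RK+4\|PV\|^2. \tag{25}
$$

*Unsensed cells.* Let
$$
\Psi(z)=\max_{\|a\|_1\le1}\big\{p\|U_za\|^2-36\|PU_za\|^2\big\}.
$$
For fixed $z$, apply Lemma 1(a) to the projector onto $\mathcal R(U_z)$. Its trace is at most $2R$, and its regularizer vanishes on its range. Since $\|U_za\|_\infty\le1$, we have $\Psi(z)\le p|\mathcal B|$ on the event of that lemma. Therefore
$$
\Pr\{\Psi(z)>120(2R+u)\}\le3e^{-u}\qquad\text{for all } u\ge0,
$$
the case $u<1$ being trivial. Integration gives $\mathbb Ee^{\Psi(z)/240-R}\le4$, so (T6) yields $\mathbb E_\pi\Psi\lesssim Q+R+t$. By Jensen's inequality, homogeneity in $a$, and (24),
$$
p\|\Delta\|^2\le36\,\mathbb E_\pi\|P\Delta_z\|^2+4RA^2\,\mathbb E_\pi\Psi\lesssim\|P\Delta\|^2+RA^2(Q+R+t). \tag{26}
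$$

### C. Proof of the Theorem Statement

Take the deterministic feasible pair $s_r^\circ=\mathcal D(s_r^\natural)$, $C^\circ=C^\natural$, with associated quantities $\Delta^\circ$ and $Q^\circ$. Lemma 3 gives
$$
Q^\circ+\gamma^{-2}\|S^\circ-S^\natural\|^2=2H^\natural.
$$
Hence $Q^\circ\le2H^\natural$ and $p\|\Delta^\circ\|^2\le2A^2H^\natural$. Each row of $\Delta^\circ$ has squared norm at most $RA^2$. By (T1), with probability at least $1-e^{-t}$,
$$
\|P\Delta^\circ\|^2\le4A^2H^\natural+RA^2t.
$$
Together with the three events above, this holds with probability at least $1-4e^{-t}$.

Let $\Delta$ and $Q$ now belong to an $\eta$-solution, and put $\omega=\rho\gamma^2/2=50(\sigma^2+RA^2)$. Comparing objective values gives
$$
\|P\Delta\|^2+\omega Q\le\|P\Delta^\circ\|^2+\omega Q^\circ+2\langle P(V+\sigma N),\Delta-\Delta^\circ\rangle+A^2+\eta.
$$
Apply (25) to both pairs. Since $24(\sigma^2+A^2)\le\omega/2$, the terms in $\|P\Delta\|^2$ and $Q$ can be absorbed on the left:
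$$
\|P\Delta\|^2+\omega Q\lesssim\omega(H^\natural+t)+\sigma^2RK+\|PV\|^2+\eta.
$$
Substituting into (26) and dividing by $mK$ proves (12). ∎
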